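# WHEN SEPARATE ESTIMATION AND OPTIMIZATION IS BAYES OPTIMAL IN GAUSSIAN PROGRAMS WITH LINEAR OBJECTIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the maximization of a linear objective with unknown mean over a compact region, under a normal likelihood with known covariance and a normal prior. The *separate* scheme optimizes at the posterior mean. It is Bayes optimal when loss is measured in objective value, and we ask when it is also Bayes optimal for the squared distance to the true solution. No convexity, smoothness or symmetry of the region is assumed. (i) For isotropic covariances, this happens if and only if the region is, up to translation, an orbit of a finite reflection group or, more generally, a union of leaves of an isoparametric foliation permuted transitively by a reflection group that respects the multiplicities. (ii) For arbitrary positive definite covariances, it forces a translate of the region to be a finite union of leaves of one isoparametric foliation. (iii) For isotropic covariances and every fixed finite region not covered by (i), the excess risk with $T$ observations is asymptotic to a positive constant times $T^{-k/2}$, where $k$ is the least dimension of a face that fails an explicit geometric test. Every $k\ge1$ occurs.

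**Key words.** Stochastic optimization, Bayes solution estimator, Reflection group, Isoparametric submanifold, Heat equation

**AMS subject classifications.** 90C15, 62C10, 53C40, 20F55

## 1. Introduction.

This paper concerns the stochastic program

$$\max_{y\in\mathcal Y}\ \mathbb E_{x|\theta}[x\cdot y], \tag{1}$$

where $x\in\mathbb R^n$ is normal with unknown mean $\theta$, and $\mathcal Y$ is a nonempty compact set. Bounded linear and integer programs have this form, as do ranking, principal subspace and rotation alignment problems. Given a normal prior and $T$ observations of $x$, the task is to estimate the optimal solution $y^*(\theta)$ by a feasible point.

Davarnia, Kocuk and Cornuéjols [6] compare two schemes for such tasks. The Separate-EO (estimation-optimization) scheme solves the program at the posterior mean of $\theta$. The Joint-EO scheme minimizes the posterior expected loss, where the loss is either the gap in objective value or the squared distance to $y^*(\theta)$. They ask when the schemes agree, and how far apart their risks are otherwise.

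For (1), the schemes always agree under the first loss. Under the second, the joint scheme calls for an $n$-dimensional integral of the solution map, while the separate scheme needs one deterministic solve. The sufficient condition for agreement in [6] requires $y^*$ to be multilinear, which is impossible on a compact region with more than one point. Still, it is observed there that the schemes, which differ on a ball, can agree on its boundary sphere. We determine all regions that behave like the sphere.

Most work on the quality of solution estimators measures loss in objective value. See [5, 2] for admissibility, [9] for asymptotic comparisons of separate and integrated schemes, and [25] for the local minimax risk of programs with linear objectives. The Gaussian average of a solution map, which is the main object below, is studied as a "perturbed optimizer" in [4].

It is a classical idea that symmetry makes a natural rule optimal. It underlies the theorems of Bahadur and Goodman [1] and Eaton [7] on selection and ranking, and the related monotonicity theory extends to reflection groups [8] and matrix decompositions [15]. The sufficiency half of our classification follows this line. These works assume the symmetry, and we know of no earlier converse. Our main contribution is to derive the structure from optimality alone, for an arbitrary compact set.

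The answer is expressed through Terng's isoparametric submanifolds [21, 22, 23]. Heintze, Olmos and Thorbergsson [12] characterized these and their focal manifolds, among smooth submanifolds, by constancy of the principal curvatures. One step of our proof is modeled on their result. Rigidity theorems for other overdetermined heat problems appear in [17, 19]. In our problem neither smoothness nor connectedness is given.

Section 2 turns agreement of the schemes into a geometric condition. Section 3 gives the classification for isotropic covariances. For general covariances, it gives a necessary condition, and an exact criterion when the region is finite. Section 4 finds the asymptotic risk difference for every finite region in the isotropic model. Section 5 concludes.

## 2. Loss Function and Risk.

Let $\theta\sim\mathcal N(\theta_0,\Lambda_0)$. Given $\theta$, we observe $T\ge1$ independent draws from $\mathcal N(\theta,\Lambda_1)$. Both covariance matrices are known and positive definite. The posterior is $\mathcal N(m,S)$ with $S=(\Lambda_0^{-1}+T\Lambda_1^{-1})^{-1}$. The posterior mean $m$ has marginal law $\mathcal N(\theta_0,\Lambda_0-S)$, which has a positive density. The model is *isotropic* if $\Lambda_0=\delta^2I$ and $\Lambda_1=\sigma^2I$. In that case $S=s_TI$ with $s_T=\sigma^2\delta^2/(\sigma^2+T\delta^2)$.

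Write $h(x)=\max_{y\in\mathcal Y}x\cdot y$, and let $\mathcal Y(x)$ be the set of maximizers. The set $\mathcal U$ on which $\mathcal Y(x)$ is a single point $y^*(x)$ is a cone of full measure. On $\mathcal U$, the map $y^*=\nabla h$ is continuous. The risk of an estimator $\hat y$ with values in $\mathcal Y$ is

$$\mathcal R(\hat y)=\mathbb E\|y^*(\theta)-\hat y\|^2,$$

where the expectation is over the prior and the data.

For $Z\sim\mathcal N(0,S)$ and $s>0$, put

$$u_s(x)=\mathbb E\,h(x+\sqrt sZ),\qquad g_s(x)=\nabla u_s(x)=\mathbb E\,y^*(x+\sqrt sZ).$$

The function $u_s$ is convex and extends to an entire function on $\mathbb C^n$. Moreover,

$$2\partial_su_s=\operatorname{tr}(S\nabla^2u_s),\qquad g_s(x)=g_1(x/\sqrt s). \tag{2}$$

The Separate-EO estimator is $\hat y^S=y^*(m)$. The posterior expected loss of $y$ is $\|y-g_1(m)\|^2$ plus a term free of $y$. Hence a Joint-EO estimator $\hat y^J$ is a point of $\mathcal Y$ nearest to $g_1(m)$ [6, Corollary 2.6]. The *risk difference* is

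$$\mathcal G=\mathcal R(\hat y^S)-\mathcal R(\hat y^J)=\mathbb E\big[\|y^*(m)-g_1(m)\|^2-\operatorname{dist}^2(g_1(m),\mathcal Y)\big]. \tag{3}$$

Thus $\mathcal G=0$ means that the separate scheme is Bayes optimal under both losses of [6].

**PROPOSITION 2.1.** *We have $\mathcal G=0$ if and only if, after a translation, $\mathcal Y$ lies on a sphere centered at the origin and*

$$\mathcal Y(x)\subseteq\mathcal Y(g_s(x))\qquad\text{for all }x\in\mathbb R^n,\ s>0. \tag{4}$$

*The translation can be chosen so that $0\in\operatorname{conv}\mathcal Y$.*

*Proof.* On a sphere centered at the origin, the points of $\mathcal Y$ nearest to a vector $v$ are those of $\mathcal Y(v)$. This proves sufficiency.

Suppose that $\mathcal G=0$, and translate $\mathcal Y$ so that $g_1(0)=0$. Then $0\in\operatorname{conv}\mathcal Y$. By (3) and continuity, $y^*(x)$ is nearest to $g_1(x)$ for every $x\in\mathcal U$. By scaling, it is nearest to $g_s(x)$ for every $s$. Letting $s\to\infty$ gives $\|y^*(x)\|=\varrho:=\min_{y\in\mathcal Y}\|y\|$. Hence $h(x)\le\varrho\|x\|$ for all $x$, so $\mathcal Y$ lies on the sphere of radius $\varrho$, and (4) holds on $\mathcal U$.

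For general $x$ and $p\in\mathcal Y(x)$, the point $p$ is the unique maximizer at $x+\epsilon p$ for $\epsilon>0$. Therefore $p\in\mathcal Y(g_s(x+\epsilon p))$, and we let $\epsilon\to0$. ∎

Multiplying $S$ by a positive constant does not change (4). When using (4) in the isotropic model, we therefore take $S=I$.

## 3. General Feasible Regions.

The results of this section are proved in Appendix A. The facts that we quote from differential geometry are stated in Appendix B.

### 3.1. Kaleidoscopic sets.

A *Coxeter orbit* is a translate of an orbit of a finite group generated by orthogonal reflections. We also need a continuous counterpart of this notion.

A submanifold of $\mathbb R^n$ is *isoparametric* if its normal bundle is flat and its principal curvatures along every parallel normal field are constant. Let $M$ be a compact connected isoparametric submanifold of a sphere centered at the origin. We allow $M$ to be a point. Fix $q_0\in M$, and let $\Sigma$ be the normal space of $M$ in $\mathbb R^n$ at $q_0$. It is called a *section*.

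Each $z\in\Sigma$ extends to a parallel normal field $\xi_z:M\to\mathbb R^n$. The *leaves* $M_z=\xi_z(M)$ partition $\mathbb R^n$ and form an *isoparametric foliation*. They meet $\Sigma$ in the orbits of a finite reflection group $W$. Each mirror $\alpha_i^\perp$ of $W$, with $\|\alpha_i\|=1$, carries a positive integer multiplicity $n_i$. We set

$$w(z)=\prod_i|\alpha_i\cdot z|^{n_i},\qquad z\in\Sigma.$$

The standard example is the foliation of the symmetric matrices by their spectra. There $\Sigma$ consists of the diagonal matrices, $W$ permutes their entries, and $w$ is proportional to $\prod_{i<j}|z_i-z_j|$.

*Definition* 3.1. A set is *kaleidoscopic* if it is a translate of

$$\bigcup_{z\in W'p}M_z$$

for some isoparametric foliation, some $p\in\Sigma$, and some finite reflection group $W'\supseteq W$ of $\Sigma$ that leaves $w$ invariant.

Leaves are connected, and $M$ may be a point. Hence the finite kaleidoscopic sets are exactly the Coxeter orbits, and the connected ones are exactly the translates of leaves.

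### 3.2. Isotropic covariances.

**THEOREM 3.2.** *In the isotropic model, a nonempty compact set $\mathcal Y$ satisfies $\mathcal G=0$ if and only if it is kaleidoscopic.*

In particular, the answer does not depend on $T$, $\sigma$, $\delta$ or $\theta_0$.

*Example* 3.3. The following regions are kaleidoscopic, with the Frobenius norm in the matrix cases.

- The set $\{0,1\}^n$, its subsets with a prescribed number of ones, and the set of permutations of a fixed vector. These are Coxeter orbits.
- Spheres, the rotation matrices, and the symmetric matrices with a prescribed spectrum, such as the projectors of a given rank. These are leaves.
- The vectors in $(\mathbb R^d)^N$, $d\ge2$, in which a prescribed number of blocks have norm one and the others vanish. Here $W$ changes signs, $w=\prod_i|z_i|^{d-1}$, and $W'$ consists of all signed permutations. ■

By Thorbergsson's theorem [24], compact, full, irreducible isoparametric submanifolds of codimension at least three are orbits of isotropy representations of symmetric spaces. In codimension two there are inhomogeneous examples [10]. So the schemes can agree on a region that has no transitive group of isometries.

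### 3.3. General covariances.

**THEOREM 3.4.** *Let $\Lambda_0,\Lambda_1$ be positive definite and let $\mathcal Y$ be nonempty and compact. If $\mathcal G=0$, then a translate of $\mathcal Y$ is a finite union of leaves of one isoparametric foliation.*

Together, the two theorems show that a connected compact region has $\mathcal G=0$ in some model of Section 2 if and only if it is a translate of a leaf. For finite regions there is an exact criterion for each covariance.

**PROPOSITION 3.5.** *Let $\mathcal Y$ be finite. For an edge direction $e$ of $\operatorname{conv}\mathcal Y$, put $r_ex=x-2\frac{e\cdot x}{e\cdot Se}Se$. Then $\mathcal G=0$ if and only if, after a translation, $\mathcal Y$ lies on a sphere centered at the origin and $e\cdot y^*(r_ex)=-e\cdot y^*(x)$ for every edge direction $e$ and almost every $x$.*

The next example shows that Theorem 3.2 needs isotropy.

*Example* 3.6. Take jobs of lengths $a_1,\dots,a_n>0$. To each ordering, associate the vector with entries

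$$y_j=\sqrt{a_j}\Big(\frac{a_j}2+\sum_{i\text{ before }j}a_i\Big).$$

All these vectors have squared norm $(\sum_ja_j)^3/3-\sum_ja_j^3/12$. By Smith's rule [20], $x\cdot y$ is maximized by ordering the jobs by increasing $x_j/\sqrt{a_j}$.

Let $S=\operatorname{diag}(a_j)$ and $\eta_j=m_j/\sqrt{a_j}$. With $\Phi$ the standard normal distribution function,

$$g_1(m)_j/\sqrt{a_j}=\sum_ia_i\Phi\big((\eta_j-\eta_i)/\sqrt2\big).$$

These numbers are ordered like the $\eta_j$, so $\mathcal G=0$. For $a=(1,2,3)$, the region is the vertex set of a hexagon with squared side lengths $6$, $12$ and $30$. It is not a Coxeter orbit, since a vertex-transitive polygon has at most two side lengths. ■

## 4. Finite Feasible Regions.

In this section the model is isotropic, $\mathcal Y$ is a fixed finite set, and $T\to\infty$. We show that the risk difference is governed by the smallest faces on which the structure of Theorem 3.2 fails.

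### 4.1. The asymptotic risk difference.

A *face* means a nonempty face of $\operatorname{conv}\mathcal Y$, possibly the whole polytope.

*Definition* 4.1. A face $F$ is *regular* if $\mathcal Y\cap F$ is a Coxeter orbit and every point of $F$ has a nearest point of $\mathcal Y$ that lies in $F$. If $\mathcal Y$ is not a Coxeter orbit, $k(\mathcal Y)\ge1$ denotes the least dimension of a face that is not regular.

Let $V_F$ be the linear space parallel to $F$. Let $N_F\subseteq V_F^\perp$ be the cone of objective vectors for which all of $F$ is optimal. Let $y_F^*$ be the solution map of $\mathcal Y\cap F$. With $Z$ standard normal, put

$$g_F(x)=\mathbb E\,y_F^*(x+Z),\qquad \gamma_F(x)=\|y_F^*(x)-g_F(x)\|^2-\operatorname{dist}^2(g_F(x),\mathcal Y).$$

These functions depend only on the projection of $x$ onto $V_F$. We drop the subscript when $F=\operatorname{conv}\mathcal Y$.

**THEOREM 4.2.** *In the isotropic model, let $\mathcal Y$ be finite and not a Coxeter orbit. Let $k=k(\mathcal Y)$, and let $\pi$ be the prior density. Then*

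$$\lim_{T\to\infty}\Big(\frac T{\sigma^2}\Big)^{k/2}\mathcal G=\sum_{\dim F=k}\Big(\int_{N_F}\pi\Big)\Big(\int_{V_F}\gamma_F\Big)\in(0,\infty).$$

*The integrals use Lebesgue measure in dimensions $n-k$ and $k$, with a unit mass in dimension zero. In addition, $\sqrt T\,\mathcal R(\hat y^J)$ has a finite positive limit.*

*Proof.* We first show that $\gamma_F=0$ almost everywhere if and only if $F$ is regular. Write $\gamma_F$ as the sum of the nonnegative terms

$$\|y_F^*-g_F\|^2-\operatorname{dist}^2(g_F,\mathcal Y\cap F)\quad\text{and}\quad\operatorname{dist}^2(g_F,\mathcal Y\cap F)-\operatorname{dist}^2(g_F,\mathcal Y).$$

By Theorem 3.2, the first vanishes almost everywhere exactly when $\mathcal Y\cap F$ is a Coxeter orbit. The second is continuous, so it is enough to show that the range of $g_F$ has closure $F$. This range lies in $F$. For $q$ in the relative interior of $F$, the function $x\mapsto\mathbb E\max_{y\in F}(x+Z)\cdot(y-q)$ is coercive on $V_F$. Its gradient $g_F-q$ vanishes at a minimizer, so $q$ is in the range.

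Next we bound $\gamma$. Let $d(x)$ be the distance from $x$ to $\bigcup_{\dim F=k}N_F$. Given $x\in\mathcal U$ and $R>0$, consider the vertices whose cones meet the ball of radius $R$ about $x$. Let $F$ be the smallest face containing them. Then $N_F$ is the intersection of their cones, and Hoffman's bound [13] gives $\operatorname{dist}(x,N_F)\le AR$, where $A$ depends only on $\mathcal Y$. Since $y^*=y_F^*$ at the points of $\mathcal U$ in this ball,

$$|\gamma(x)-\gamma_F(x)|\le C\Pr(\|Z\|>R).$$

Take $R=d(x)/(2A)$. A face of dimension at least $k$ has its cone inside the cone of some $k$-face. Therefore $\dim F<k$, and $F$ is regular. It follows that

$$\gamma(x)\le Ce^{-c\,d(x)^2}\quad\text{for almost every }x. \tag{5}$$

Put $s=s_T$, and let $\pi_T$ be the density of $m$. Then $\mathcal G=\int\gamma(m/\sqrt s)\pi_T(m)\,dm$. We have $\pi_T\to\pi$ locally uniformly, and $\pi_T(m)\le Ce^{-c\|m\|^2}$ for all $T$.

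Partition $\mathbb R^n$ into sets $A_F$, $\dim F=k$, according to the nearest cone $N_F$. On $A_F$, substitute $m=z+\sqrt s\,\zeta$ with $z\in V_F^\perp$ and $\zeta\in V_F$. The contribution of $A_F$ to $s^{-k/2}\mathcal G$ is

$$\iint\mathbf 1_{A_F}(z+\sqrt s\zeta)\,\gamma(z/\sqrt s+\zeta)\,\pi_T(z+\sqrt s\zeta)\,d\zeta\,dz.$$

On $A_F$ we have $d(m/\sqrt s)^2=\operatorname{dist}^2(z,N_F)/s+\|\zeta\|^2$. By (5), the integrand is at most $Ce^{-c\|\zeta\|^2-c\|z\|^2}$, and it tends to zero for $z\notin N_F$.

If $z$ is in the relative interior of $N_F$, then its optimal face is exactly $F$. So $z$ lies in the cone of no other $k$-face, and the indicator tends to one. Also, for almost every fixed $x$, we have $y^*(z/\sqrt s+x)=y_F^*(x)$ once $s$ is small. Hence the integrand tends to $\gamma_F(\zeta)\pi(z)$ for almost every $\zeta$. Dominated convergence and $s_T\sim\sigma^2/T$ give the stated limit and its finiteness. It is positive because some $k$-face is not regular.

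For the last assertion, repeat the argument with $\min_{y\in\mathcal Y}\mathbb E\|y_F^*(x+Z)-y\|^2$ in place of $\gamma_F(x)$. This function is zero for vertices and positive for edges, so $k$ is replaced by $1$. ∎

Thus the relative excess risk $\mathcal G/\mathcal R(\hat y^J)$ has exact order $T^{-(k-1)/2}$.

### 4.2. Combinatorial structures.

**COROLLARY 4.3.** *In the isotropic model, the following hold as $T\to\infty$ for a fixed finite region.*

*(i) If an edge of $\operatorname{conv}\mathcal Y$ contains three points of $\mathcal Y$, then $\mathcal R(\hat y^S)/\mathcal R(\hat y^J)$ tends to a constant larger than one.*

*(ii) If $\mathcal Y\subseteq\{0,1\}^n$, then $\mathcal G=O(T^{-1})$. This order is exact for the $d\times d$ permutation matrices, $d\ge3$.*

*(iii) If $\mathcal Y$ consists of the incidence vectors of the bases of a matroid, then $\mathcal G=O(T^{-3/2})$. This order is exact for the spanning trees of the complete graph on $d\ge4$ nodes.*

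*(iv) For every $k\ge1$, there is a set of $k+2$ points in $\mathbb R^k$ for which $\mathcal G$ has exact order $T^{-k/2}$.*

*Proof.* A face of a Coxeter orbit is again a Coxeter orbit, namely an orbit of the stabilizer of a vector that exposes it [14, §1.12]. So a face $F$ for which $\mathcal Y\cap F$ is not a Coxeter orbit shows that Theorem 4.2 applies, with $k\le\dim F$.

(i) Three collinear points do not lie on a sphere, so $k=1$.

(ii) An edge contains only its two endpoints from $\mathcal Y$. For a point of the edge, the nearer endpoint is a coordinatewise rounding, and so is nearest in $\{0,1\}^n$. Thus all edges are regular. The identity and the transpositions $(12)$, $(13)$ span a triangular face with squared side lengths $4,4,6$. This triangle is not vertex-transitive, so $k=2$ for permutation matrices.

(iii) Adjacent vertices differ by the exchange of one element [11]. A $0/1$ polygon projects injectively onto two coordinates, so it is a triangle or a parallelogram. Hence a 2-face is either an equilateral triangle on which three coordinates vary, or a square on which two disjoint pairs of coordinates vary, each pair having sum one. Both are Coxeter orbits.

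Let $r$ be the rank. For any point of such a face, some vertex of the face marks $r$ largest coordinates of that point. This vertex is nearest among all $0/1$ vectors with $r$ ones. Thus all 2-faces are regular.

For spanning trees, require the edges $14,\dots,1d$, and allow only $12,24,13,23$ among the others. Five trees remain. They span a square pyramid, which is not vertex-transitive, so $k=3$.

(iv) Take a regular $k$-simplex and add the mirror image of one vertex in the opposite facet. These points do not lie on a sphere. Every proper face is a face of one of the two regular simplices. For a point in such a face, a vertex with the largest barycentric coordinate is nearest among all $k+2$ points. So all proper faces are regular, and $k(\mathcal Y)=k$. ∎

## 5. Conclusion.

For linear objectives over compact regions in the isotropic normal model, the separate scheme is Bayes optimal in solution distance exactly on the kaleidoscopic sets. On every other finite region, the faces of the convex hull determine the order of its excess risk, and the leading constant is an explicit integral. For general covariances we obtained an exact criterion for finite regions, but only a necessary condition for infinite ones. Nonlinear objectives, unbounded regions and non-normal models are not covered.

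## Appendix A. Proofs.

A function is *basic* if it is constant on the leaves of the foliation under discussion. The labels (F1)–(F4) refer to Appendix B.

### A.1. Sufficiency in Theorem 3.2.

**LEMMA A.1.** *Let $S=I$, and let $W'\supseteq W$ be a finite reflection group that preserves $w$. If $h$ is basic and $h|_\Sigma$ is $W'$-invariant, then the same holds for every $u_s$.*

*Proof.* Let $\mathcal P$ be the space of basic polynomials with $W'$-invariant restriction. The operator $L$ of (F2) commutes with $W'$, so $\Delta\mathcal P\subseteq\mathcal P$. On polynomials, Gaussian smoothing is the finite series $e^{\Delta/2}$. Hence it preserves $\mathcal P$.

Let $\chi(x)$ be the point of a fixed closed chamber of $W$ on the leaf through $x$. Let $\nu$ be the law of $\chi(Z)$, symmetrized over $W'$. Since $\|\chi(x)\|=\|x\|$, this law has Gaussian tails, so polynomials are dense in $L^2(\nu)$. Averaging over $W'$ and extending by (F2), we find $p_j\in\mathcal P$ with $p_j(Z)\to h(Z)$ in $L^2$.

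The formula $u_1(x)=\mathbb E[h(Z)e^{x\cdot Z-\|x\|^2/2}]$ now shows that $u_1$ is a pointwise limit of elements of $\mathcal P$. Finally, $u_s(x)=\sqrt s\,u_1(x/\sqrt s)$, and dilations map leaves to leaves. ∎

Let $\mathcal Y=\bigcup_{z\in W'p}M_z$. This set lies on a sphere centered at the origin. Applying (F3) in the section at $q\in M$ gives

$$h(\xi_z(q))=\max_{p'\in W'p}z\cdot p'. \tag{6}$$

So Lemma A.1 applies.

Almost every $x$ belongs to $\mathcal U$ and lies in a section, off the mirrors of $W'$. We may take that section to be $\Sigma$. Since $u_s$ is basic, $g_s(x)$ lies in $\Sigma$ and is the gradient of the convex, $W'$-invariant function $u_s|_\Sigma$. For a mirror $\alpha^\perp$ of $W'$, monotonicity of the gradient between $x$ and its mirror image gives

$$(\alpha\cdot x)(\alpha\cdot g_s(x))\ge0.$$

Thus $g_s(x)$ lies in the closed chamber of $W'$ that contains $x$. The point of $W'p$ in this chamber attains the maximum in (6) for every $z$ in the chamber [14, §1.12]. It therefore equals $y^*(x)$ and belongs to $\mathcal Y(g_s(x))$. By (3), $\mathcal G=0$. ∎

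### A.2. Analyticity of the optimal value.

In Sections A.2–A.5 we assume $\mathcal G=0$. The case of a single point is trivial. By Proposition 2.1 and scaling, we may assume that $\mathcal Y$ lies on the unit sphere and satisfies (4).

We may also assume that $\mathcal Y$ spans $\mathbb R^n$. Indeed, $h$ and $u_s$ depend only on the projection onto the span, and projection preserves isotropy. An isoparametric submanifold of the span is also one of $\mathbb R^n$.

Write $u_1=\sum_jU_j$, where $U_j$ is a homogeneous polynomial of degree $j$. By (2),

$$g_s=\sum_{j\ge1}s^{(1-j)/2}\,\nabla U_j. \tag{7}$$

Let $r\ge1$ be the largest dimension of $D(x)=\operatorname{span}\{\nabla U_j(x):j\ge1\}$ over $x\in\mathbb R^n$. Form a matrix $J$ from $r$ of these gradients so that the polynomial $Q=\det(J^\top J)$ is not identically zero. Put

$$\Omega_{\mathbb C}=\{x\in\mathbb C^n:Q(x)\ne0\},\qquad\Omega=\Omega_{\mathbb C}\cap\mathbb R^n,\qquad P=J(J^\top J)^{-1}J^\top.$$

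The set $\Omega_{\mathbb C}$ is connected, and $P$ is holomorphic on it. The set $\Omega$ has full measure. For $x\in\Omega$, the matrix $P(x)$ is the orthogonal projection onto $D(x)$.

Consider the following linear system for a function $\lambda$:

$$x\cdot\nabla\lambda=\lambda,\qquad(I-P)\nabla\lambda=0,\qquad(I-P)\nabla\operatorname{tr}(S\nabla^2\lambda)=0,\qquad P\,\nabla^2\lambda=0. \tag{8}$$

Fix a real ball $B$ such that the complex ball with the same center and radius lies in $\Omega_{\mathbb C}$. Let $\mathcal B$ be the space of real analytic solutions of (8) on $B$.

**LEMMA A.2.** *The function $h$ is real analytic on $\Omega$ and satisfies (8) there. If a homogeneous linear differential equation with real polynomial coefficients holds for all $\lambda\in\mathcal B$ on some ball inside $B$, then it holds for $h$ on all of $\Omega$.*

*Proof.* We first verify (8) in the sense of distributions. The first equation expresses homogeneity. By (7) and (2), the second and third hold for $u_s$, and we let $s\to0$.

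For the fourth, let $F_t(x)=x+tg_s(x)$ with $t\ge0$. This is the gradient of a smooth strongly convex function, so it is a diffeomorphism of $\mathbb R^n$. By (4), if $x\in\mathcal U$, then $y^*(x)$ is the unique maximizer at $F_t(x)$. For a test function $\phi$, a change of variables gives

$$\int y^*\phi\,dx=\int y^*(x)\,\phi(F_t(x))\det DF_t(x)\,dx.$$

Differentiating at $t=0$ yields $\int y^*\operatorname{div}(\phi g_s)\,dx=0$. By (7), the same holds with each $\nabla U_j$ in place of $g_s$. Thus $\nabla^2h\,\nabla U_j=0$, and so $P\nabla^2h=0$ on $\Omega$.

Differentiating the second equation of (8) and using the fourth gives

$$\partial_i\nabla\lambda=(\partial_iP)\nabla\lambda,\qquad i=1,\dots,n. \tag{9}$$

Since $\nabla h$ is bounded, repeated use of (9) shows that $h$ is smooth on $\Omega$.

Along a segment, (9) is a linear ordinary differential equation for $\nabla\lambda$. Suppose a solution of (8) is given near a point $a$ of a complex ball contained in $\Omega_{\mathbb C}$. Solving along the segments from $a$ extends $\nabla\lambda$, and hence $\lambda=x\cdot\nabla\lambda$, holomorphically to that ball. The extension satisfies (8) by the identity theorem. Thus local solutions are analytic and continue along every path in $\Omega_{\mathbb C}$.

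Now continue the germ of $h$ at any point of $\Omega$ along a path to $B$. The real and imaginary parts of the result belong to $\mathcal B$, so the result satisfies the given equation. Continuing back along the path proves the last assertion. ∎

### A.3. A lemma on Hessians.

For analytic functions on a real ball, write $\phi\in\mathcal A_\lambda$ if $\nabla^2\lambda\,\nabla\phi=0$. By analyticity, this relation holds on the ball as soon as it holds on a smaller ball.

A ball is *generic for $\lambda$* if the rank of $\nabla^2\lambda$ and the multiplicities of its eigenvalues are constant on it. Every ball contains a generic one. There the eigenvalues and eigenprojections are analytic.

**LEMMA A.3.** *Let $\lambda$ and $\psi$ be analytic on a ball.*

*(a) If $\phi\in\mathcal A_\lambda$, then $\partial_{\nabla\phi}\nabla^2\lambda=-\nabla^2\lambda\,\nabla^2\phi$, and the two Hessians commute. If also $\phi'\in\mathcal A_\lambda$, then $\nabla\phi\cdot\nabla\phi'\in\mathcal A_\lambda$.*

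*(b) Suppose that $\psi\in\mathcal A_\psi$, and that $\psi$ and $\operatorname{tr}(S'\nabla^2\psi)$ belong to $\mathcal A_\lambda$ for some constant $S'\succ0$. Then, on a ball generic for $\psi$, every eigenvalue of $\nabla^2\psi$ belongs to $\mathcal A_\lambda$. In particular, $\Delta\psi\in\mathcal A_\lambda$.*

*(c) Suppose that $x\cdot\nabla\lambda=\lambda$ and $\lambda,\Delta\lambda\in\mathcal A_\lambda$. Then $\mathcal A_\lambda$ is closed under $\Delta$. On a ball generic for $\lambda$, the reciprocal $\kappa$ of any nonzero eigenvalue of $\nabla^2\lambda$ satisfies $x\cdot\nabla\kappa=\kappa$ and $\mathcal A_\lambda\subseteq\mathcal A_\kappa$.*

*Proof.* Write $H=\nabla^2\lambda$.

(a) Differentiating $H\nabla\phi=0$ gives the identity. Its left side is symmetric, so the Hessians commute. Consequently $H(\nabla^2\phi\,\nabla\phi'+\nabla^2\phi'\,\nabla\phi)=0$.

(b) Put $K=\nabla^2\psi$. By (a), $\partial_{\nabla\psi}K=-K^2$, and hence

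$$\nabla\psi\cdot\nabla\operatorname{tr}(S'K^j)=-j\operatorname{tr}(S'K^{j+1}).$$

By (a) and induction, $\operatorname{tr}(S'f(K))\in\mathcal A_\lambda$ for every polynomial $f$. This trace equals $\sum_i\omega_if(\nu_i)$, where the $\nu_i$ are the distinct eigenvalues of $K$ and the weights $\omega_i$ are positive. Therefore

$$\sum_i\big(f(\nu_i)H\nabla\omega_i+\omega_if'(\nu_i)H\nabla\nu_i\big)=0.$$

At a given point, the values $f(\nu_i)$ and $f'(\nu_i)$ can be prescribed arbitrarily. Thus $H\nabla\nu_i=0$.

(c) Work on a generic ball. Write $H=\sum_{i\ge0}\mu_i\Pi_i$, where $\mu_0=0$ and $\Pi_0$ projects onto $\ker H$. By (b), each $\mu_i$ belongs to $\mathcal A_\lambda$. Differentiating $H\Pi_i=\mu_i\Pi_i$ in any direction gives

$$\Pi_iH'\Pi_i=\mu_i'\Pi_i,\qquad\Pi_jH'\Pi_i=(\mu_i-\mu_j)\Pi_j\Pi_i'\quad(j\ne i). \tag{10}$$

Let $\phi\in\mathcal A_\lambda$, and take the direction $\nabla\phi$. By (a), $H'=-H\nabla^2\phi$ commutes with $H$. The second identity in (10), together with $\Pi_i\Pi_i'\Pi_i=0$ and symmetry, gives $\Pi_i'=0$. So each $\Pi_i$ is constant along the integral curves of $\nabla\phi$. The first identity shows that $\nabla^2\phi$ acts as a scalar $c_i$ on the range of $\Pi_i$ for $i\ge1$.

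Applying $\Delta$ to $H\nabla\phi=0$ gives

$$(\nabla^2\Delta\lambda)\nabla\phi+2a+H\nabla\Delta\phi=0,\qquad a_l=\operatorname{tr}(\partial_lH\,\nabla^2\phi).$$

The first term lies in $\ker H$, because $\nabla^2\Delta\lambda$ commutes with $H$. Since $\nabla^2\phi$ is block diagonal, (10) gives $a=\sum_{i\ge1}c_i\operatorname{tr}(\Pi_i)\nabla\mu_i$, which also lies in $\ker H$. So $H\nabla\Delta\phi$ lies in both the kernel and the range of $H$, and it vanishes. This proves closure under $\Delta$.

Homogeneity gives $Hx=0$ and $(x\cdot\nabla)H=-H$. Hence $\kappa=1/\mu_i$ satisfies $x\cdot\nabla\kappa=\kappa$.

By the constant rank theorem, $\nabla\lambda$ is locally a submersion onto a submanifold. Its tangent space at $y=\nabla\lambda(x)$ is the range of $H(x)$, and $x$ is normal to it there. Let $\mathrm{II}_y$ be its second fundamental form. For a tangent field $\tau$, differentiate the identity $x\cdot\tau(\nabla\lambda(x))=0$ in a direction $v$ in the range of $H$. This gives

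$$v\cdot\tau=-x\cdot\mathrm{II}_y(Hv,\tau).$$

Thus $-x\cdot\mathrm{II}_y$ is the bilinear form of the inverse of $H$ on its range, and $\kappa$ is one of its eigenvalues.

Along a fiber of $\nabla\lambda$, the point $y$ is fixed and this form is linear in $x$. So the derivative of $\kappa$ in a direction $v\in\ker H$ is $-v\cdot\mathrm{II}_y(b,b)$, where $b$ is any unit vector in the range of $\Pi_i$. Since $\nabla\kappa\in\ker H$, we obtain

$$\nabla\kappa=-\mathrm{II}_y(b,b).$$

Both $y$ and $\Pi_i$ are constant along the integral curves of $\nabla\phi$. Hence so is $\nabla\kappa$, which means that $\phi\in\mathcal A_\kappa$. ∎

### A.4. Proof of Theorem 3.4.

*Step 1: a local isoparametric submanifold.* Call a linear space $\mathcal L$ of analytic functions on a ball inside $B$ *flat* if it contains the restriction of $\mathcal B$ and

$$x\cdot\nabla\lambda=\lambda,\qquad\psi,\Delta\psi\in\mathcal A_\lambda\qquad\text{for all }\lambda,\psi\in\mathcal L.$$

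By (8) and Lemma A.3(b), $\mathcal B$ is flat. On a flat space, $\nabla\lambda\cdot\nabla\psi$ is constant and defines an inner product. So flat spaces have dimension at most $n$. Choose one of largest dimension $d$, with orthonormal basis $\lambda_1,\dots,\lambda_d$. Put $E(x)=\operatorname{span}\{\nabla\lambda_a(x)\}$.

Let $\lambda\in\mathcal L$. On a ball generic for $\lambda$, let $\kappa$ be the reciprocal of a nonzero eigenvalue of $\nabla^2\lambda$. For every $\psi\in\mathcal L$, Lemma A.3(b) gives $\kappa\in\mathcal A_\psi$, and Lemma A.3(c) then gives $\Delta\kappa\in\mathcal A_\psi$. Thus the elements of $\mathcal L+\mathbb R\kappa$ and their Laplacians lie in $\mathcal A_\psi$ for all $\psi\in\mathcal L$. They also lie in $\mathcal A_\kappa\supseteq\mathcal A_\lambda$. Hence $\mathcal L+\mathbb R\kappa$ is flat on the smaller ball, and maximality gives $\kappa\in\mathcal L$ there.

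It follows that every $\operatorname{tr}\big((\nabla^2\lambda)^j\big)$ has its gradient in $E$, first on the smaller ball and then, by analyticity, on the whole domain of $\mathcal L$.

Let $M_0$ be a connected component of a level set of $(\lambda_1,\dots,\lambda_d)$. The $\nabla\lambda_a$ form an orthonormal normal frame of $M_0$. For $\lambda\in\mathcal L$, the Hessian $\nabla^2\lambda$ annihilates $E$ and takes values in $E^\perp$. So $\nabla\lambda$ is a parallel normal field with shape operator $-\nabla^2\lambda|_{E^\perp}$. We have just shown that its eigenvalues are constant on $M_0$. Therefore $M_0$ is isoparametric.

*Step 2: a global foliation.* By (F4), $M_0$ is open in a complete connected isoparametric submanifold $M$. This is the product of a compact one and a linear space $V$. Fix $q_0\in M_0$.

For $\lambda\in\mathcal L$, the gradients of all elements of $\mathcal L$ are constant along the integral curves of $\nabla\lambda$. These curves are therefore straight. Every $x$ near $q_0$ has the form $q+\nabla\lambda(q)$ with $q\in M_0$ and $\lambda\in\mathcal L$ small, and then

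$$E(x)=E(q)=\text{the normal space of }M\text{ at }q. \tag{11}$$

If $v\in V$, then (11) gives $\partial_v\lambda=0$ near $q_0$ for all $\lambda\in\mathcal B$. By Lemma A.2, $\partial_vh=0$ almost everywhere. Hence $h(\pm v)=0$, so $v\perp\mathcal Y$ and $v=0$. Thus $M$ is compact and lies on a sphere with some center $c$.

By (11), $x-c\in E(x)$ near $q_0$. Homogeneity gives $E(tx)=E(x)$ for $t$ near $1$, so $x$ and $c$ both lie in $E(x)$. The constant $c$ is then a parallel normal field near $q_0$ with zero shape operator. Its parallel extension to $M$ also has zero shape operator, so it is constant. Hence the position vector is normal to $M$, and $M$ lies on a sphere centered at the origin.

Consider the foliation defined by $M$, with section $\Sigma$ at $q_0$. Note that $q_0\in\Sigma\cap\Omega$.

*Step 3: the region is a finite union of leaves.* Let $f_1,\dots,f_d$ be the polynomials in (F2). By (11) and (F1), their gradients span $E$ near $q_0$. So every $\lambda\in\mathcal B$ satisfies there

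$$\nabla\lambda\wedge\nabla f_1\wedge\dots\wedge\nabla f_d=0,\qquad\nabla^2\lambda\,\nabla f_a=0\quad(a=1,\dots,d). \tag{12}$$

By Lemma A.2, $h$ satisfies (12) on $\Omega$.

Let $\mathcal C$ be an open chamber of $W$. The first equation says that the locally Lipschitz function $h(\xi_z(q))$ on $M\times\mathcal C$ has zero derivative in $q$ almost everywhere. Since $M$ is connected and $h$ is continuous, $h$ is basic.

The set $\{z\in\Sigma:Q(z)w(z)\ne0\}$ is open and dense in $\Sigma$. It is semialgebraic, so it has finitely many components. By (12), on each component $\nabla h=y^*$ is a constant vector of $\Sigma$. Hence there is a finite set $\mathcal Y_\Sigma\subseteq\mathcal Y\cap\Sigma$ such that

$$h(z)=\max_{p\in\mathcal Y_\Sigma}p\cdot z\qquad\text{for all }z\in\Sigma. \tag{13}$$

Now $\mathcal Y=\{x:\|x\|=1,\ h(x)=1\}$, and both $\|\cdot\|$ and $h$ are basic. So $\mathcal Y$ is a union of leaves, and (13) gives $\mathcal Y\cap\Sigma=\mathcal Y_\Sigma$. Therefore $\mathcal Y=\bigcup_{p\in\mathcal Y_\Sigma}M_p$. ∎

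### A.5. Necessity in Theorem 3.2.

We use the following uniqueness property.

**(U)** Let $\phi(s,z)$ be smooth on the product of $(0,\infty)$ and a ball, and analytic in $z$. Suppose that $2\partial_s\phi=\operatorname{tr}(S'\nabla^2\phi)+\beta(z)\cdot\nabla\phi$, with $S'\succ0$ constant and $\beta$ smooth. If $\phi$ and a transversal derivative of $\phi$ vanish on an open piece of a hyperplane for all $s$, then $\phi\equiv0$.

Indeed, solve the equation for the second transversal derivative and differentiate repeatedly. By induction, all derivatives of $\phi$ vanish on that piece.

Now let $S=I$, and keep the foliation of Section A.4. By Lemma A.1 with $W'=W$, each $u_s$ is basic. By (F2), the function $v(s,z)=u_s(z)$ on $\Sigma$ satisfies

$$2\partial_sv=\Delta v+\nabla b\cdot\nabla v\quad\text{where }w>0,\qquad b=\log w. \tag{14}$$

Let $[p,p']$ be an edge of $\operatorname{conv}\mathcal Y_\Sigma$, and put $e=(p-p')/\|p-p'\|$. Let $\rho$ be the reflection of $\Sigma$ in $e^\perp$. It interchanges $p$ and $p'$, since they have the same norm.

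**LEMMA A.4.** *The reflection $\rho$ preserves $w$ and $\mathcal Y_\Sigma$.*

*Proof.* This is clear if $\rho\in W$, so assume that $e^\perp$ is not a mirror of $W$. Let $K$ be the set of $z\in\Sigma$ at which $w>0$ and the maximizers in (13) are exactly $p$ and $p'$. It is nonempty and open in $\Sigma\cap e^\perp$. Use the coordinate $t=e\cdot z$. By (4), $\partial_tv=e\cdot g_s=0$ on $K$.

Let the superscripts $+$ and $-$ denote even and odd parts in $t$. Near a point of $K$, the odd part of (14) reads

$$2\partial_sv^-=\Delta v^-+\nabla b^+\cdot\nabla v^-+\Psi,\qquad\Psi=\nabla b^-\cdot\nabla v^+. \tag{15}$$

On $K$ we have $v^-=\partial_tv^-=\partial_t^2v^-=0$.

We claim that $b^-\equiv0$ near that point. Suppose not. Then $b^-=t^\ell a(z)$, where $\ell$ is odd, $a$ is analytic, and $a(z_0)\ne0$ at some $z_0\in K$. Interchanging $p$ and $p'$ if necessary, we may assume $a(z_0)>0$.

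*A lower bound on $\Psi$.* Gaussian integration by parts gives

$$\sqrt s\,\partial_t^2v(s,z)=\mathbb E\big[(e\cdot Z)\,(e\cdot y^*(z+\sqrt sZ))\big]. \tag{16}$$

For $x\in\mathbb R^n$ near $z_0$, let $\chi(x)$ be the point on its leaf in the chamber containing $z_0$. Then $h(x)=\max\{p\cdot\chi(x),\,p'\cdot\chi(x)\}$. By (F1), $\chi$ is smooth, and its derivative at points of that chamber is the orthogonal projection onto $\Sigma$.

Suppose that $s\to0$, $z\to z_0$ and $t/\sqrt s\to t_0\in[-1,1]$ along a sequence. Then $e\cdot\chi(z+\sqrt sZ)/\sqrt s\to t_0+e\cdot Z$. So $y^*(z+\sqrt sZ)$ tends almost surely to $p$ or $p'$, according to the sign of $t_0+e\cdot Z$. The right side of (16) therefore tends to $\|p-p'\|e^{-t_0^2/2}/\sqrt{2\pi}$.

By compactness, $\partial_t^2v\ge c/\sqrt s$ whenever $z$ is near $z_0$, $s$ is small and $|t|\le\sqrt s$. Since $v$ is convex in $t$,

$$\partial_tv^+\ge c\min\{t/\sqrt s,\,1\}\qquad\text{for }t\ge0.$$

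Also $\|\nabla v^+\|\le1$. On a small enough ball $B_0\subset\Sigma$ about $z_0$, and for small enough $s$, we obtain for $t>0$

$$\Psi=\ell t^{\ell-1}a\,\partial_tv^++t^\ell\,\nabla a\cdot\nabla v^+\ge t^\ell\big(c'\min\{s^{-1/2},t^{-1}\}-C\big)\ge t^\ell. \tag{17}$$

*The contradiction.* Put $\tilde v=v^-\mathbf 1_{\{t>0\}}$. For $s>0$ it is $C^1$ in $s$ and $C^2$ in $z$ near the closure of $B_0$, and it solves (15) with source $\Psi\mathbf 1_{\{t>0\}}$. It tends to zero uniformly on $B_0$ as $s\to0$, because $h=\max\{p\cdot z,p'\cdot z\}$ is even in $t$ there.

Let $X$ be the diffusion in $\Sigma$ with generator $\frac12(\Delta+\nabla b^+\cdot\nabla)$, started at $z_0$. Let $\tau$ be its exit time from $B_0$. Itô's formula for $\tilde v(s-r,X_r)$, together with (17), gives

$$0=\tilde v(s,z_0)\ge-C\Pr(\tau<s)+\frac12\,\mathbb E\int_0^{s\wedge\tau}(e\cdot X_r)_+^\ell\,dr. \tag{18}$$

Up to time $\tau$ we have $X_r=z_0+\mathsf B_r+O(r)$, where $\mathsf B$ is a standard Brownian motion. Hence $\Pr(\tau<s)\le Ce^{-c/s}$.

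Consider the event that $\|\mathsf B_r\|\le3\sqrt s$ on $[0,s]$ and $e\cdot\mathsf B_r\ge\sqrt s$ on $[s/2,s]$. Its probability is positive and independent of $s$. For small $s$, on this event $\tau>s$ and $e\cdot X_r\ge\sqrt s/2$ on $[s/2,s]$. So the last term of (18) is at least $cs^{1+\ell/2}$. This contradicts (18) as $s\to0$, and the claim follows.

The polynomials $w^2$ and $w^2\circ\rho$ now agree on an open set, so $\rho$ preserves $w$. Moreover $\Psi=0$ in (15). By (U) and analyticity, $v^-\equiv0$ on $\Sigma$. Letting $s\to0$ shows that $\rho$ preserves $h|_\Sigma$, and hence $\mathcal Y_\Sigma$. ∎

Let $W'$ be generated by $W$ and the reflections of all edges of $\operatorname{conv}\mathcal Y_\Sigma$. It preserves $w$ and $\mathcal Y_\Sigma$. The set $\mathcal Y_\Sigma$ spans $\Sigma$: by (13), a vector of $\Sigma$ orthogonal to it is orthogonal to $\mathcal Y$. So $W'$ is finite.

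Every point of $\mathcal Y_\Sigma$ is a vertex of its convex hull, and the graph of a polytope is connected. Hence $W'$ is transitive on $\mathcal Y_\Sigma$. Therefore $\mathcal Y=\bigcup_{z\in W'p}M_z$ is kaleidoscopic. ∎

### A.6. Proof of Proposition 3.5.

The involution $r_e$ fixes $e^\perp$, reverses $Se$, and preserves $\mathcal N(0,S)$.

Suppose that $\mathcal G=0$, and translate as in Proposition 2.1. By (4), $e\cdot g_s=0$ on the normal cone of the edge, which contains an open piece of $e^\perp$. The function $\phi=e\cdot g_s+(e\cdot g_s)\circ r_e$ solves the heat equation in (2). It vanishes on this piece, and so does its derivative along $Se$. By (U), $\phi\equiv0$. Letting $s\to0$ gives the stated identity.

Conversely, the identity makes $e\cdot g_s$ odd under $r_e$, so it vanishes on $e^\perp$. By convexity of $u_s$, it is nondecreasing in the direction $e$. Hence $e\cdot x\ge0$ implies $e\cdot g_s(x)\ge0$. The normal cone of each vertex is defined by inequalities of this form, so (4) holds. ∎

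## Appendix B. Some Facts on Isoparametric Submanifolds.

We use the notation of Section 3.1. Textbook accounts are [18, Chapter 6] and [3, Chapter 4], and a summary is in [16, Section 2]. These results are usually stated for full submanifolds. The general case follows by taking a product with a foliation by points.

**(F1)** *Leaves and chambers* [21]. The normal bundle of $M$ is globally flat, the leaves partition $\mathbb R^n$, and $M_z\cap\Sigma=Wz$. The function $w$ is $W$-invariant, and $w(q_0)>0$. For an open chamber $\mathcal C$ of $W$, the map $(q,z)\mapsto\xi_z(q)$ is a diffeomorphism from $M\times\mathcal C$ onto an open set of full measure. At such a point $\xi_z(q)$, the leaf has the same normal space as $M$ at $q$. The isometry $z\mapsto\xi_z(q)$ identifies the sections at $q_0$ and $q$, together with their groups and multiplicities.

**(F2)** *Basic functions* [21]. Every $W$-invariant polynomial on $\Sigma$ extends to a basic polynomial on $\mathbb R^n$. Extending a set of fundamental invariants of $W$ [14, Chapter 3] gives polynomials $f_1,\dots,f_d$, where $d=\dim\Sigma$. Their gradients form a basis of the normal space of the leaf at each point of the open set in (F1). If $\phi$ is smooth and basic, then so is $\Delta\phi$, and where $w>0$,

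$$(\Delta\phi)|_\Sigma=L(\phi|_\Sigma),\qquad L=\Delta_\Sigma+\nabla\log w\cdot\nabla.$$

**(F3)** *Convexity* [22]. The orthogonal projection of $M_z$ onto $\Sigma$ is $\operatorname{conv}(Wz)$.

**(F4)** *Extension* [23, 21]. Every connected isoparametric submanifold of $\mathbb R^n$ is an open subset of a complete connected one. A complete connected one is the orthogonal product of a compact isoparametric submanifold, possibly a point, and a linear subspace. A compact connected one lies on a sphere.
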